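# Existence and least bias of tightly coverable minimal k-point random graphs

Claude

*Autonomous unpublished manuscript*

Abstract— **Hero and Michel found the limiting weight of greedy approximations to the minimal graph spanning $k=\lfloor\alpha n\rfloor$ of $n$ random points in $[0,1]^d$, for quasi-additive weights with edge exponent $\gamma\in(0,d)$. They left open whether the exact minimal graph is tightly coverable, a property which would give it the same limit. For $d\ge2$ and $0<\alpha<1$ we determine when the quasi-additive class contains a nondegenerate weight with this property. If $d=2$ and $\gamma<1$, the property fails for every such weight and every continuous density. In all other cases we construct a quasi-additive spanning tree weight whose exact $k$-point minimum has the greedy limit for every density. Its minimizers are tightly coverable for continuous densities with no flat spot at the trimming level. Both results come from a sharp bound on bias. When $\nu=1-\gamma/d>1/2$, a continuous subadditive weight which obeys the Beardwood–Halton–Hammersley law, and attains the greedy limit for one continuous density, has relative bias at least $(1-o(1))\sqrt{(1-\nu)(2\nu-1)\log n/n}$ on uniform samples. The constant cannot be increased.**

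## I. Introduction

Let $\mathcal X_n=\{x_1,\dots,x_n\}$ be an i.i.d. sample from a distribution $P$ with density $f$ on $[0,1]^d$, and let $L$ assign a graph weight to each finite set. The minimal $k$-point problem asks for a set of $k=\lfloor\alpha n\rfloor$ sample points of least weight. The greedy method of Ravi et al. [2] chooses these points from the most populated cells of a grid.

Hero and Michel [1] analyzed this method for all weights which are quasi-additive in the sense of Redmond and Yukich [3], [4]. Under a bounded variation assumption, they showed that its limit determines the Rényi entropy of $f$ conditioned on a highest density set of probability $\alpha$. They observed that the exact minimum would have the same limit if its vertices were *tightly coverable*, meaning that a fine grid can almost separate them from the rest of the sample. They posed tight coverability as an open problem. A weight with this property estimates the trimmed entropy without any choice of grid.

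The closest later work that we know of concerns tours. Aldous and Krikun [5] proved that, for uniform samples, the shortest cycle through a fraction $\alpha$ of the points has a limit constant which is convex in $\alpha$. Blanchard, Jacquillat and Jaillet [6] found the order of the planar $k$-TSP length, using unusually crowded cells when $k$ is small. For $k$ proportional to $n$ and general densities, their companion report states without proof that the level set formula is correct up to constant factors. On the axiomatic side, Koo and Lee [7] bounded the bias of functionals spanning all $n$ points. These results do not decide whether the exact and greedy limits can coincide.

We prove the following for $d\ge2$, $0<\gamma<d$, $0<\alpha<1$, and weights with a positive limit constant.

1. Suppose $\gamma<d/2$. If a continuous subadditive weight obeys the Beardwood–Halton–Hammersley law, and its exact and greedy limits agree for one continuous density and one $\alpha$, then it has an upward bias of order at least $\sqrt{\log n/n}$. We find the best constant.
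2. For every $d$ and $\gamma$, an explicit hierarchical weight has equal exact and greedy limits for all densities. Its minimizers are tightly coverable when $f$ is continuous and has no flat spot at the trimming level.
3. A quasi-additive weight with these properties exists if and only if $d\ge3$ or $\gamma\ge1$. It can be taken to be a multiple of the power weighted length of a spanning tree.

Several ingredients have precedents. The hierarchical weight is a penalized histogram, related to the penalized trees of Scott and Nowak [8]. Its dual adapts the boundary functionals of [3]. The moment condition in Lemma 6 is analogous to the one for greedy lattice animals [9]. The comparison between volume fluctuations and surface costs, which singles out the plane, goes back to Imry and Ma [10].

Section II gives the definitions and Section III states the three theorems. They are proved in Sections IV–VI.

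## II. Background

Throughout, $d\ge2$, $0<\gamma<d$, $\nu=(d-\gamma)/d$ and $Q_0=[0,1]^d$. Boxes and cubes are axis-parallel, $|B|$ is volume, $\#F$ is cardinality, and distances other than edge lengths are in the maximum norm. We write $\mathcal U_n$ for the first $n$ terms of an i.i.d. uniform sequence in $Q_0$, and $\mathcal Q^m$ for the partition of $Q_0$ into $m^d$ disjoint equal cells. Unnumbered constants $c,C>0$ may change from line to line.

### A. Quasi-additive Functionals

Let $L$ be a measurable real function of finite subsets of $Q_0$. For a cube $Q=q+rQ_0$ put $L(F;Q)=r^\gamma L((F\cap Q-q)/r)$. All functionals are required to satisfy $L(\emptyset)=0$. We use the following conditions.

*Subadditivity:* $L(F)\le\sum_{Q\in\mathcal Q^m}L(F;Q)+C_1m^{d-\gamma}$ for all $m$.

*Superadditivity:* $L(F)\ge\sum_{Q\in\mathcal Q^m}L(F;Q)-C_2m^{d-\gamma}$ for all $m$.

*Continuity:* $|L(F\cup G)-L(F)|\le C_3(\#G)^\nu$.

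The scale factor $r^\gamma$ is the one used in [7]. The factor printed in [1] is its $\gamma=1$ case.

A continuous subadditive $L$ is *quasi-additive* if there is a continuous superadditive $L^*\le L+1$, called a dual, such that

$$|\mathbb EL(\mathcal U_n)-\mathbb EL^*(\mathcal U_n)|\le C_4n^{\nu-1/d}.\tag{1}$$

For such $L$, the theorem of Redmond and Yukich ([4], see also [1, Thm. 1]) gives a constant $\beta$ such that the Beardwood–Halton–Hammersley law

$$L(\mathcal X_n)/n^\nu\to\beta\int f^\nu\qquad(a.s.)\tag{2}$$

holds for every density $f$.

*Definition 1:* A functional is *admissible* if it is continuous and subadditive and satisfies (2) for every density, with $\beta>0$. Its *relative bias* is

$$b_n=\frac{\mathbb EL(\mathcal U_n)}{\beta n^\nu}-1 .$$

By conditioning and scaling, an admissible functional satisfies $L(\mathcal X_n\cap A;Q)/n^\nu\to\beta\int_{A\cap Q}f^\nu$ (a.s.) for each Borel set $A$ and each cube $Q\subset Q_0$.

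### B. The Greedy Limit and Tight Covers

Put

$$L_\alpha(\mathcal X_n)=\min_{S\subset\mathcal X_n,\ \#S=\lfloor\alpha n\rfloor}L(S),\qquad I_\alpha(f)=\min_{P(A)\ge\alpha}\int_Af^\nu .$$

The limit found in [1] for the greedy weight, as $n\to\infty$ and then $m\to\infty$, is $\beta I_\alpha(f)$. We say that $L$ *attains the greedy limit* if $L_\alpha(\mathcal X_n)/n^\nu\to\beta I_\alpha(f)$ (a.s.).

For $0<\alpha<1$ the *trimming level* is $\eta=\sup\{t:P(f\ge t)\ge\alpha\}\in(0,\infty)$. The minimum $I_\alpha(f)$ is attained by any set $A_o$ of probability $\alpha$ lying between $\{f>\eta\}$ and $\{f\ge\eta\}$, and

$$I_\alpha(f)=\alpha\eta^{\nu-1}-\int(\eta^{\nu-1}-f^{\nu-1})_+\,dP.\tag{3}$$

*Definition 2 ([1]):* Let $S_n\subset\mathcal X_n$ have $k=\lfloor\alpha n\rfloor$ points, and let $D_n^m$ be the union of the cells of $\mathcal Q^m$ which meet $S_n$. The sets $S_n$ are *tightly coverable* if, for every $\epsilon>0$ and all sufficiently large $m$,

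$$\limsup_{n\to\infty}\frac{\#(\mathcal X_n\cap D_n^m)-k}{n}\le\epsilon\qquad(a.s.).$$

We need the following form of an observation in [1].

*Lemma 1:* If $L$ is admissible and the $S_n$ are tightly coverable, then $\liminf L(S_n)/n^\nu\ge\beta I_\alpha(f)$ (a.s.).

*Proof of Lemma 1*

Fix $\epsilon$ and a corresponding $m$. There are finitely many unions of cells, so the strong law and (2) hold for all of them at once. Hence $P(D_n^m)\ge\alpha$ eventually, and $L(\mathcal X_n\cap D_n^m)\ge(\beta I_\alpha(f)-o(1))n^\nu$. By continuity, passing from $\mathcal X_n\cap D_n^m$ to $S_n$ eventually changes $L$ by at most $C_3(2\epsilon n)^\nu$. Let $\epsilon\to0$. □

## III. Limit Theorems for Exact Minimal k-point Graphs

Write $\sigma(t)=\sqrt{\log t/t}$ for $t\ge1$, and for $\nu>1/2$ put

$$b^*=\sqrt{(1-\nu)(2\nu-1)}.$$

*Theorem 1:* Let $\nu>1/2$, and let $L$ be admissible with $\liminf b_n/\sigma(n)<b^*$. Then, for every continuous density $f$ on $Q_0$ and every $\alpha\in(0,1)$,

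$$\limsup_{n\to\infty}L_\alpha(\mathcal X_n)/n^\nu<\beta I_\alpha(f)\qquad(a.s.),$$

and no choice of minimal $k$-point sets is tightly coverable.

We next define a weight which matches this bound. If $\nu\le1/2$, put $\varphi(t)=t^\nu$. If $\nu>1/2$, fix any $b>b^*$ and put $\varphi(t)=t^\nu(1+b\sigma(t))$. In both cases $\varphi$ increases on $[1,\infty)$ and $t^\nu\le\varphi(t)\le Ct^\nu$. Set $\varphi(0)=0$.

Let $s(F)$ be the diameter of $F$, which is the side of a smallest cube containing $F$. A *hierarchy* on $F$ is a binary tree of nonempty subsets, with root $F$, in which each internal node is the disjoint union of its two children. For a constant $K>0$ define

$$\Lambda(F)=\min_{\text{hierarchies on }F}\Big\{\sum_{\text{leaves }A}s(A)^\gamma\varphi(\#A)+K\sum_{\text{internal nodes }G}s(G)^\gamma\Big\}.\tag{4}$$

This functional is translation invariant and homogeneous of degree $\gamma$.

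*Theorem 2:* Let $K$ be sufficiently large, depending only on $d$, $\gamma$ and $b$.

(a) $\Lambda$ is admissible with $\beta=1$. Its relative bias satisfies $b_n\le b\sigma(n)$ if $\nu>1/2$, and $b_n\le0$ if $\nu\le1/2$.

(b) $\Lambda$ attains the greedy limit for every density $f$ and every $\alpha\in(0,1)$.

(c) Let $f$ be continuous, $\alpha\in(0,1)$ and $P(f=\eta)=0$. Then any $k$-point sets $S_n\subset\mathcal X_n$ with $\Lambda(S_n)\le\Lambda_\alpha(\mathcal X_n)+C_5$, for a constant $C_5$, are tightly coverable.

*Theorem 3:*

(a) If $d=2$ and $\gamma<1$, the conclusions of Theorem 1 hold for every quasi-additive $L$ with $\beta>0$.

(b) If $d\ge3$ or $\gamma\ge1$, one can assign to each finite set $F$ a spanning tree $T(F)$ so that, for some $c>0$, the weight $L(F)=c\sum_{e\in T(F)}|e|^\gamma$ is quasi-additive with $\beta>0$. This weight attains the greedy limit for every density and every $\alpha\in(0,1)$. Its minimal $k$-point sets are tightly coverable whenever $f$ is continuous and $P(f=\eta)=0$.

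We add three remarks.

1. For $\nu>1/2$, Theorems 1 and 2 show that $b^*$ is the infimum of $\limsup b_n/\sigma(n)$ over admissible functionals which attain the greedy limit for all $f$ and $\alpha$. In particular, none of these functionals has bias $O(n^{-1/2})$.
2. The constant can be read off at unit intensity. A fraction of about $N^{-\kappa^2/2}$ of the cubes of volume $N$ contain $\kappa\sqrt{N\log N}$ extra points. Linking these cubes costs about $N^{(1-\nu)(1+\kappa^2/2)}$ each. This is of smaller order than $\sqrt N$ exactly when $(1-\nu)\kappa<b^*$, and $(1-\nu)\kappa\sigma(N)$ is the relative saving per point which the bias has to cancel.
3. Theorem 3(a) covers the planar minimal spanning tree, traveling salesman tour and Steiner tree with $\gamma<1$, which satisfy (1) by [7, Thm. 2]. The trees in Theorem 3(b) are constructed for the purpose, and we do not claim an efficient algorithm for them. That part does not decide the question for the classical weights. It shows that a negative answer cannot follow from quasi-additivity.

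## IV. Proof of Theorem 1

We first find a subset of a uniform sample which costs less per point than the whole sample. We then place it where $f$ is close to $\eta$.

*Lemma 2:* Under the assumptions of Theorem 1, there are constants $a,a'\in(0,1]$ and sets $F_n\subset\mathcal U_n$ such that, almost surely, $\#F_n/n\to a$ and $\limsup L(F_n)/n^\nu\le(1-a')\beta a$.

*Proof of Lemma 2*

Choose $b',\kappa$ with $0<b'<(1-\nu)\kappa<b^*$ and $b_N\le b'\sigma(N)$ for infinitely many $N$. For a large such $N$, put $v=N(1-\kappa\sigma(N))$. Let $p$ be the probability that a Poisson variable of mean $v$ is at least $N$. By Stirling's formula, $p=N^{-\kappa^2/2+o(1)}$. Since $(1-\nu)\kappa^2/2<\nu-1/2$,

$$p^{\nu-1}=o(N^\nu\sigma(N)).\tag{5}$$

Choose $J$ with $1\le p2^{dJ}<2^d$. Put $m=\lceil2^{-J}(n/v)^{1/d}\rceil$ and $h=1/(m2^J)$, so that $nh^d\to v$. Call a cell of side $h$ *rich* if it contains at least $N$ sample points. Let $M_n$ be the number of rich cells, and let $F_n$ consist of the first $N$ sample points in each of them.

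Given that a cell is rich, these $N$ points are independent and uniform in it. Moving one sample point affects at most two cells. The bounded differences inequality [11] therefore gives, almost surely,

$$h^dM_n\to p,\qquad h^{d-\gamma}\sum_{Q\text{ rich}}L(F_n;Q)\to p\,\mathbb EL(\mathcal U_N).$$

Thus $\#F_n/n\to a=Np/v$.

Apply subadditivity with parameter $m$, and then $J$ times with parameter $2$, subdividing only cubes which meet $F_n$. Each level has at most $M_n$ such cubes. The errors sum to at most $Cm^{-\gamma}(m^d+M_n)$, with $C$ independent of $N$. Also $m^d\le ph^{-d}$ and $m^{-\gamma}\le2^\gamma h^\gamma p^{\nu-1}$. Using (5), we obtain

$$\begin{aligned}\limsup_{n\to\infty}L(F_n)/n^\nu&\le pv^{-\nu}\big(\mathbb EL(\mathcal U_N)+Cp^{\nu-1}\big)\\&\le\beta a\,(1-\kappa\sigma(N))^{1-\nu}\big(1+b'\sigma(N)+o(\sigma(N))\big).\end{aligned}$$

This is less than $\beta a$ when $N$ is large. □

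*Proof of Theorem 1*

For a small $\delta>0$ let $Z=\{|f-\eta|<\delta\}$. We have

$$P(f\ge\eta+\delta)<\alpha<P(f>\eta-\delta).$$

The first inequality follows from the definition of $\eta$. The second is clear if $P(f\ge\eta)>\alpha$. Otherwise $f$ takes values below $\eta$, and by continuity $\{\eta-\delta<f<\eta\}$ has positive probability.

It follows that $Z\cap A_o$ and $Z\setminus A_o$ both have positive probability. Choose a cell $Q_*\subset Z$ of some $\mathcal Q^m$ such that $2P(Q_*)$ is smaller than both probabilities.

Keep each sample point $x\in Q_*$ with probability $(\eta-\delta)/f(x)$. The points kept are uniform in $Q_*$. Lemma 2 gives $F_n\subset\mathcal X_n\cap Q_*$ with

$$\#F_n/n\to\mu=a(\eta-\delta)|Q_*|,\qquad\limsup L(F_n;Q_*)/n^\nu\le(1-a')\beta\mu(\eta-\delta)^{\nu-1}.$$

Form a set $A$ of probability $\alpha-\mu$ from $A_o\setminus Q_*$ by adding or deleting a subset of $Z\setminus Q_*$ of probability at most $P(Q_*)$. Then $A\triangle A_o\subset Z$ has probability at most $2P(Q_*)\le C\mu$, with $C$ independent of $\delta$. On $Z$ we have $f^{\nu-1}=\eta^{\nu-1}+O(\delta)$, so

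$$\int_Af^\nu\le I_\alpha(f)-\mu\eta^{\nu-1}+C\mu\delta .$$

Subadditivity over $\mathcal Q^m$ now gives

$$\limsup L\big(F_n\cup(\mathcal X_n\cap A)\big)/n^\nu\le\beta\big[I_\alpha(f)-\mu(a'\eta^{\nu-1}-C\delta)\big].$$

For small $\delta$ this is less than $\beta I_\alpha(f)$. The set on the left has $k+o(n)$ points, and correcting its size costs $o(n^\nu)$ by continuity. Lemma 1 then rules out tight coverability. □

## V. Proof of Theorem 2

The main difficulty is that a hierarchy can exploit crowded cubes of all sizes at once. We show that the cost of its internal nodes pays for these gains.

### A. Deterministic Properties and the Dual

Given a hierarchy and $t>0$, delete the internal nodes of diameter greater than $t$. The roots of the remaining subtrees are the *$t$-pieces*. They partition $F$, and each is a leaf or has diameter at most $t$. Their number is one more than the number of deleted nodes.

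Enclose each leaf $A$ in a cube of side $s(A)$ inside $Q_0$. We will use the following fact:

$$\text{the $t$-neighborhood of the corners of the leaf cubes of one $t$-piece has volume at most }(5t)^d.\tag{6}$$

Indeed, for a single leaf the volume is at most $2^d(2t)^d$. For a piece of diameter at most $t$, the neighborhood lies in a cube of side $5t$.

A *system* on $F$ is a finite list of pairs $(A_i,B_i)$, where the nonempty sets $A_i$ partition $F$ and $B_i\supset A_i$ is a closed cube in $\mathbb R^d$, possibly of side zero. Let $Y$ be the set of corners of these cubes. For a closed cube $Q$ of side $R$ and $0<\rho\le R$, put

$$\Psi_Q^\rho(Y)=\int_0^\rho\big|\{x\in Q:\operatorname{dist}(x,Y)\le t\}\big|\,t^{\gamma-d-1}dt,$$

$$w_Q(A,B)=\begin{cases}|B|^{1-\nu}\varphi(\#A),&B\subset\operatorname{int}Q,\\|B\cap Q|^{1-\nu}(\#A)^\nu,&\text{otherwise.}\end{cases}$$

With $K'=\gamma5^{-d}K$, define for $F\subset Q$

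$$\Lambda_Q^*(F)=\inf_{\text{systems on }F}\Big\{\sum_iw_Q(A_i,B_i)+K'\Psi_Q^R(Y)\Big\}.$$

This is homogeneous of degree $\gamma$ under joint scaling of $F$ and $Q$. Write $\Lambda^*=\Lambda^*_{Q_0}$.

*Lemma 3:* Both $\Lambda$ and $\Lambda^*$ are increasing in $F$ and continuous. The functional $\Lambda$ is subadditive, $\Lambda^*$ is superadditive with $C_2=0$, and $\Lambda^*\le\Lambda+K$.

*Proof of Lemma 3*

Restricting a hierarchy or a system to a subset does not increase its cost, so both functionals are increasing. To add a disjoint set $G$, use one new leaf and a new root, or the pair $(G,Q_0)$. Either costs at most $C(\#G)^\nu$, which proves continuity.

For subadditivity, take $2^J\in[m,2m)$ and merge the hierarchies of the cells along the dyadic subdivision of $[0,2^J/m]^d$. The added cost is at most

$$2^dK\sum_{j=1}^J2^{d(J-j)}(2^j/m)^\gamma\le Cm^{d-\gamma}.$$

For superadditivity, restrict the sets $A_i$ of a system to each cell, keeping their cubes. A pair whose cube is interior to a cell keeps its cost. For any other pair, Hölder's inequality gives

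$$\sum_{Q\in\mathcal Q^m}|B\cap Q|^{1-\nu}\big(\#(A\cap Q)\big)^\nu\le|B\cap Q_0|^{1-\nu}(\#A)^\nu\le w_{Q_0}(A,B).$$

Also $\sum_Q\Psi_Q^{1/m}(Y)\le\Psi^1_{Q_0}(Y)$.

Finally, the leaves of a hierarchy and their cubes form a system. By (6),

$$K'\Psi_{Q_0}^1(Y)\le K\gamma\int_0^1\big(1+\#\{G:s(G)>t\}\big)t^{\gamma-1}dt=K+K\sum_Gs(G)^\gamma,$$

where $G$ ranges over the internal nodes. □

### B. Gains from Density Fluctuations

Let $\Pi$ be a Poisson process of intensity $\theta\le1$ on $\mathbb R^d$. Write $N(B)=\#(\Pi\cap B)$ and $M(B)=N(B)-\theta|B|$. For a box $E$, let $\Delta(E)$ be the supremum of $|M(B)|$ over boxes $B\subset E$.

*Lemma 4:* (a) For constants depending only on $d$,

$$\Pr(\Delta(E)>t)\le C\exp\{-ct^2/(|E|+t)\}.$$

In particular, $\|\Delta(E)\|_q\le C_q|E|^{1/2}$ for $|E|\ge1$ and $q\ge1$.

(b) Let $\theta=1$, $0<\kappa_1<\kappa$, and let $E$ be a cube of volume $v\to\infty$. The probability that some cube $B\subset E$ with $|B|\ge6^{-d}v$ has $M(B)>\kappa\sqrt{|B|\log|B|}$ is $O(v^{-\kappa_1^2/2})$.

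*Proof of Lemma 4*

On boxes anchored at the lower corner of $E$, the process $M$ is a $d$-parameter martingale. Cairoli's inequality [12], which is Doob's $L^2$ inequality applied in each coordinate, gives

$$\mathbb E\sup e^{\lambda M}\le4^d\,\mathbb Ee^{\lambda M(E)}\le4^de^{\lambda^2|E|},\qquad|\lambda|\le1.$$

Every box is a signed sum of $2^d$ anchored boxes, so (a) follows from Markov's inequality.

For (b), fix $\kappa_2\in(\kappa_1,\kappa)$ and a small $\delta>0$. Divide $E$ into $h^d$ equal cubes, where $h\ge18$ is fixed. The union $B^\circ$ of those contained in $B$ is a box of volume at least $18^{-d}v$. The remainder of $B$ is a disjoint union of at most $2d$ boxes, each inside a grid slab of volume $v/h$.

There are boundedly many possible boxes $B^\circ$ and slabs. By Bernstein's inequality, $M(B^\circ)>\kappa_2\sqrt{|B^\circ|\log v}$ has probability $O(v^{-\kappa_1^2/2})$. By (a), the event that a slab has $\Delta>\delta\sqrt{v\log v}$ satisfies the same bound if $h$ is large enough. Outside these events,

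$$M(B)\le(\kappa_2+2d\,6^{d/2}\delta)\sqrt{|B|\log v}<\kappa\sqrt{|B|\log|B|}$$

for small $\delta$ and large $v$. □

Define the *gain* of a pair $(A,B)$ to be $\#A-|B|^{1-\nu}\varphi(\#A)$. For a cube $E$ of side $r\in\{1,2,4,\dots\}$, let $g(E)\ge0$ be the supremum of the total gain of a system on a subset of $\Pi$ whose cubes lie in $E$ and have sides at least $r/6$. When $r=1$ we allow all sides. The variable $g(E)$ is an increasing function of $\Pi\cap E$, and $g(E)\le N(E)$.

*Lemma 5:* There are $p>d/\gamma$ and $c_0$, independent of $\theta$ and $K$, such that $\|g(E)\|_p\le c_0r^\gamma$. If $\theta<1$, then also $\sup_E\|g(E)\|_q<\infty$ for every $q$.

*Proof of Lemma 5*

For the first assertion we may take $\theta=1$ and $v=r^d$ large. A pair with positive gain has $\#A>|B|\ge6^{-d}v$, and its gain is at most $\#A-|B|\le\Delta(E)$. Since the sets in a system are disjoint,

$$g(E)\le6^dN(E)\Delta(E)/|E|.\tag{7}$$

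Hence $\|g(E)\|_q\le C_qv^{1/2}$ for every $q$. This suffices when $\nu\le1/2$, because $r^\gamma=v^{1-\nu}$.

When $\nu>1/2$, choose $b^*<(1-\nu)\kappa_1<(1-\nu)\kappa<b$. If $|B|<\#A\le|B|(1+\kappa\sigma(|B|))$, then

$$\frac{|B|^{1-\nu}\varphi(\#A)}{\#A}\ge1+\big(b-(1-\nu)\kappa-o(1)\big)\sigma(|B|)>1 .$$

A positive gain therefore implies the event in Lemma 4(b). Put $p'=\kappa_1^2/(2\nu-1)$, which exceeds $1/(1-\nu)=d/\gamma$. For $d/\gamma<p<p'$, Hölder's inequality gives

$$\|g(E)\|_p\le Cv^{1/2}\Pr(g(E)>0)^{1/p'}\le Cv^{1-\nu}.$$

If $\theta<1$, Lemma 4(a) gives

$$\Pr\big(N(B)>|B|\text{ for some cube }B\subset E\text{ of side at least }r/6\big)\le Ce^{-cr^d}.\tag{8}$$

Together with $g(E)\le N(E)$, this proves the second assertion. □

We sum the gains using the one-third shift of dyadic grids (see [13]). Fix an integer $J\ge0$. For $u\in\{0,1/3\}^d$, the *tiles* of grid $u$ are the cubes

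$$2^Ju+2^j(z+[0,1)^d),\qquad z\in\mathbb Z^d,\quad0\le j\le J.$$

Tiles of side $2^J$ are *top* tiles.

Let a box have longest side $\ell<2^J/3$, and let $r$ be the least of $1,2,4,\dots$ exceeding $3\ell$. In each coordinate, the division points of the two shifts at scale $r$ are at least $r/3$ apart. The box therefore lies in a tile of side $r$, and we *attach* it to one such tile. Either $r=1$ or $\ell\ge r/6$.

Let $Q$ have side $R$, let $2^J/6\le\rho\le R$, and call a tile *active* if it meets $Y\cap Q$. Then

$$\sum_{E\text{ active}}r(E)^\gamma\le C_6\Psi_Q^\rho(Y),\tag{9}$$

where $r(E)$ is the side of $E$ and $C_6$ depends only on $d,\gamma$. To see this, choose a point of $Y\cap Q$ in each active tile of side $r$ in one grid. For $t\in[r/12,r/6]$, the $t$-neighborhoods of these points in $Q$ have volume at least $t^d$ and overlap at most $2^d$ times. Integrate over $t$, and sum over $r$ and the grids.

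Set $H=K'/C_6$ and define recursively

$$V(E)=\Big(g(E)+\sum_{E'\text{ child of }E}V(E')-Hr(E)^\gamma\Big)_+ ,$$

where the sum is empty for unit tiles. The parent of an active tile is active. Induction on the side, followed by (9), gives

$$\sum_{E\text{ active}}g(E)\le K'\Psi_Q^\rho(Y)+\sum_{\text{top }E\text{ meeting }Q}V(E).\tag{10}$$

Inequality (10) and the next lemma hold for any nonnegative variables $g(E)$ determined by $\Pi\cap E$.

*Lemma 6:* Suppose $\|g(E)\|_p\le c_0r(E)^\gamma$ for all tiles, where $p>d/\gamma$. If $H\ge H_0(d,\gamma,p,c_0)$, then $\|V(E)\|_p\le Cr(E)^\gamma$. If in addition $\sup_E\|g(E)\|_q<\infty$ for every $q$, then $\|V(E)\|_q\le C_qr(E)^{2d/q}$ for every $q\ge1$. The constants depend on the stated moment bounds but not on $J$.

*Proof of Lemma 6*

Put $\tau=2^d$. Let $v_q(r)$ and $\pi(r)$ be the suprema, over tiles of side $r$, of $\|V\|_q$ and $\Pr(V>Hr^\gamma/\tau)$. If $E$ has side $2r$ and $V_1\ge V_2$ are the two largest values at its children, then

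$$V(E)\le g(E)+V_1+\tau V_2\,1\{V_2>Hr^\gamma/\tau\}.$$

The values at the children are independent. Summing over ordered pairs of children gives $\mathbb E[V_2^q;V_2>Hr^\gamma/\tau]\le\tau^2v_q(r)^q\pi(r)$. Consequently

$$v_q(2r)\le\sup_{r(E)=2r}\|g(E)\|_q+\big(\tau^{1/q}+\tau^3\pi(r)^{1/q}\big)v_q(r).\tag{11}$$

Choose $\lambda\in(\tau^{1/p},2^\gamma)$, and put $c_1=2^\gamma c_0/(2^\gamma-\lambda)$ and $H_0=\tau^4c_1/(\lambda-\tau^{1/p})$. If $v_p(r)\le c_1r^\gamma$, then $\pi(r)^{1/p}\le\tau c_1/H$, so the factor in (11) with $q=p$ is at most $\lambda$. This gives $v_p(2r)\le c_1(2r)^\gamma$. Since $v_p(1)\le c_0$, the first assertion follows by induction.

Under the additional assumption, $v_p(2r)\le C+\lambda v_p(r)$. Thus $v_p(r)=o(r^\gamma)$ and $\pi(r)\to0$. For each $q$, the factor in (11) is bounded and is eventually at most $\tau^{2/q}$. Iteration proves the second assertion. □

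### C. A Lower Bound for All Subsets

*Lemma 7:* For sufficiently large $K$ there are random variables $W_n\ge0$, with $W_n/n\to0$ (a.s.), such that

$$\Lambda^*(F)\ge n^{\nu-1}(\#F-W_n)\qquad\text{for all }F\subset\mathcal U_n.$$

If $d\ge3$ or $\gamma\ge1$, then $n^{\nu-1}\mathbb EW_n\le C(1+n^{\nu-1/d})$.

*Proof of Lemma 7*

Let $R=n^{1/d}$, $Q=[0,R]^d$, $\theta=1$ and $2^J\in(3R,6R]$. For finite $X\subset Q$ put

$$W(X)=\max_{F\subset X}\big(\#F-\Lambda_Q^*(F)\big).$$

Take a system on a subset of $\Pi\cap Q$, and attach each box $B'=B\cap Q$ to a tile. We bound the sum of $\#A-w_Q(A,B)$ over its pairs.

If $B\subset\operatorname{int}Q$, its tile $E$ is active. The pairs of this kind attached to $E$ contribute at most $g(E)$.

For every other pair, $B'$ meets $\partial Q$, and each coordinate interval of $B'$ shorter than the side of $B$ has an endpoint in $\{0,R\}$. If $B'$ has a side of length at most $1$, it therefore lies within distance $1$ of $\partial Q$. Such pairs contribute at most the number of points of $\Pi\cap Q$ in that layer, whose mean is $O(R^{d-1})$.

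Consider the remaining pairs attached to a tile $E$ of side $r$. A *frame* is a box $E\cap\prod_iI_i$ of volume at least $1$, where each $I_i$ is $\mathbb R$, $[0,2^h]$ or $[R-2^h,R]$, with $1\le2^h\le r$ and $h$ an integer depending on $i$. Each coordinate interval of $B'$ has length at least $r/6$ or an endpoint in $\{0,R\}$. Hence $B'$ lies in a frame of volume at most $6^d|B'|$. By the argument for (7), these pairs contribute at most

$$g'(E)=6^d\sum_{\text{frames }E'}N(E')\Delta(E')/|E'|.$$

Summing a geometric series in each coordinate gives

$$\|g'(E)\|_q\le C_q\sum_{E'}|E'|^{1/2}\le C_qr^{d/2},$$

with constants independent of $R$ and $K$.

If $\nu>1/2$, apply (10) and Lemma 6 to $g$, and add $g'(E)$ over all tiles meeting $\partial Q$. Only boundedly many top tiles meet $Q$, so

$$\mathbb EW(\Pi\cap Q)\le CR^\gamma+C\sum_{j=0}^J(R/2^j)^{d-1}2^{jd/2}.$$

This is $O(R^{d-1})$ for $d\ge3$ and $O(R\log R)$ for $d=2$.

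If $\nu\le1/2$, apply (10) and Lemma 6 to $g+g'$. This leaves only pairs attached to inactive tiles. For such a pair $B$ has no corner in $Q$, so some coordinate interval of $B$ contains $[0,R]$. Its tile is then a top tile, and top tiles contribute $O(R^{d/2})=O(R^\gamma)$ in mean. Hence $\mathbb EW(\Pi\cap Q)\le C(R^\gamma+R^{d-1})$.

Put $W_n=W(R\,\mathcal U_n)$. The stated inequality follows by scaling. Since $W$ is increasing and $\Pr(N(Q)\ge n)\ge1/2$, we have $\mathbb EW_n\le2\mathbb EW(\Pi\cap Q)$. This gives the bound on the mean, and $\mathbb EW_n=o(n)$ in all cases. Because $\Lambda^*$ is increasing, adding a point raises $W$ by at most $1$. Bounded differences then give $W_n/n\to0$ (a.s.). □

From now on $K$ is fixed large enough for Lemma 7, and for Lemma 6 with the constants of Lemma 5.

### D. Proof of Parts (a) and (b)

For $\lambda>0$ put $u(t)=\min(\lambda,t^{\nu-1})$, with $u(0)=\lambda$. We claim that almost surely, uniformly over $S\subset\mathcal X_n$,

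$$\Lambda(S)/n^\nu\ge\frac1n\sum_{x\in S}u(f(x))-o(1).\tag{12}$$

Suppose first that $f$ is constant on the cells of $\mathcal Q^m$. If a cell $Q$ of positive probability contains $n_Q$ sample points, then $m^dn_Q/n$ converges to the value of $f$ there. Lemmas 3 and 7 give

$$\Lambda(S)+K\ge\sum_Q(m^dn_Q)^{\nu-1}\big(\#(S\cap Q)-o(n)\big),$$

which implies (12).

For general $f$, let $f_m$ be its average over the cells of $\mathcal Q^m$, so that $f_m\to f$ in $L^1$. Couple samples from $f$ and $f_m$ so that corresponding points differ with probability at most $\|f-f_m\|_1$. Discard these points from $S$ and use monotonicity. We obtain (12) with an additional error

$$\lambda\|f-f_m\|_1+\int|u(f)-u(f_m)|\,dP.$$

This tends to zero with increasing $m$, since $u$ is bounded and uniformly continuous. The claim follows.

For the upper bound, let $A$ be a Borel set and use one leaf for each cell occupied by $\mathcal X_n\cap A$. Subadditivity gives $\limsup\Lambda(\mathcal X_n\cap A)/n^\nu\le\int((f1_A)_m)^\nu$. Letting $m\to\infty$,

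$$\limsup\Lambda(\mathcal X_n\cap A)/n^\nu\le\int_Af^\nu\qquad(a.s.).\tag{13}$$

Take $A=Q_0$ in (13), and take $S=\mathcal X_n$ and $\lambda\to\infty$ in (12). This proves (2) with $\beta=1$. The bias bounds follow from $\Lambda(\mathcal U_n)\le\varphi(n)$, so (a) holds.

For (b), fix $\lambda>\eta^{\nu-1}$. By (3), (12) and the strong law, every $k$-point set $S$ satisfies

$$\Lambda(S)/n^\nu\ge I_\alpha(f)+\frac1n\sum_{x\in S}\big(u(f(x))-\eta^{\nu-1}\big)_+-o(1).\tag{14}$$

The matching upper bound follows from (13) with $A=A_o$, and continuity. □

### E. Proof of Part (c)

Write $S=S_n$ and fix an optimal hierarchy on $S$. The estimates below hold almost surely for all large $n$. By (14) and part (b),

$$\#\{x\in S:f(x)\le\eta'\}=o(n)\qquad\text{for every }\eta'<\eta.\tag{15}$$

This is not yet enough, since $o(n)$ points can meet every cell.

Fix $0<\eta_0<\eta_1<\dots<\eta_4<\eta$ and put $U=\{f\le\eta_0\}$. We will prove that, for each large $m$, eventually

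$$S\cap U\text{ meets at most }Cm^\gamma\text{ cells of }\mathcal Q^m,\tag{16}$$

where $C$ is deterministic and independent of $m$.

This implies (c). The cells in (16) have total probability $O(m^{\gamma-d})$. The cells meeting $\{f>\eta_0\}$ have total probability at most $P(f\ge\eta_0)+o(1)$ as $m\to\infty$. Finally, $P(f\ge\eta_0)\to\alpha$ as $\eta_0\uparrow\eta$, because $P(f=\eta)=0$.

We may assume $U\ne\emptyset$. Choose $t_0\in(0,1)$ so that $f\le\eta_1$ within distance $3t_0$ of $U$. We will remove the leaves close to $U$ and replace them by one cheaper leaf.

*Step 1: Leaves near $U$ contain few points.* Call a leaf *near* if it has a point within $2t_0$ of $U$. Call it *long* if its diameter is at least $t_0$, and *short* otherwise.

Divide the cube of a long near leaf $A$ into $h^d$ equal cubes, with $h=\lceil1/t_0\rceil$. One of them lies within $3t_0$ of $U$, so it contains $o(n)$ points of $S$. Subadditivity and Hölder's inequality give

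$$\Lambda(A)\le(1-h^{-d})^{1-\nu}s(A)^\gamma(\#A)^\nu+o(n^\nu).$$

Optimality of the hierarchy gives $\Lambda(A)=s(A)^\gamma\varphi(\#A)$. Hence $\#A=o(n)$, uniformly over long near leaves. The cost per point of these leaves, divided by $n^{\nu-1}$, therefore tends to infinity. Their total cost is $O(n^\nu)$, so they contain $o(n)$ points in all. By (15), the same is true of the short near leaves.

*Step 2: Choice of a cut.* Put $R=(\eta_2n)^{1/d}$. Let $2^J$ be the least power of two exceeding $n^{1/(d(d+1))}$, and let $\rho=2^J/R$. Since $\gamma<d$,

$$\rho^{1+\gamma}\log n=o(n^{\nu-1}).\tag{17}$$

For $0\le i\le\lfloor t_0/\rho\rfloor$, let $a_i$ count the points of $S$ within $t_0+i\rho$ of $U$. If $a_0=0$, then (16) is trivial. Otherwise all $a_i$ lie in $[1,n]$, so some $i$ satisfies

$$a_{i+1}-a_i\le Ca_i\rho\log n .$$

Remove every leaf having a point within $t_0+i\rho$ of $U$. The number $j$ of points removed satisfies $a_i\le j=o(n)$.

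Call an internal node *lost* if one of its children consists entirely of removed points. Let $\Gamma_1$ be the cost in (4) of the removed leaves, let $\Gamma_2$ be that of the lost nodes, and put $\Gamma=\Gamma_1+\Gamma_2$. The remaining set has weight at most $\Lambda(S)-\Gamma$.

Let $e(t)$ be the number of $t$-pieces which are entirely removed. Deleting some, but not all, leaves of a binary tree eliminates the same number of branching nodes. Thus $e(t)$ is the number of lost nodes of diameter greater than $t$, and

$$\Gamma_2=K\gamma\int_0^\infty e(t)t^{\gamma-1}dt.$$

For $t\le\rho$, a partly removed $t$-piece has diameter at most $\rho$. It therefore contains one of the points counted by $a_{i+1}-a_i$. Let $Y$ be the set of corners of the cubes of the short removed leaves. By (6) and (17),

$$K'\Psi_{Q_0}^\rho(Y)\le\Gamma_2+K\rho^\gamma(a_{i+1}-a_i)\le\Gamma_2+o(n^{\nu-1})\,j.\tag{18}$$

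*Step 3: The saving.* The short removed leaves lie in $\{f\le\eta_1\}$. Fix $\theta\in(\eta_1/\eta_2,1)$. Except with exponentially small probability, the scaled set $R(\mathcal X_n\cap\{f\le\eta_1\})$ can be embedded in a Poisson process of intensity $\theta$.

For this process, the following two statements fail with probabilities summable in $n$.

- No cube in $RQ_0$ of side at least $2^J/3$ contains more points than its volume. This follows from (8) and a union bound over tiles at the scales from $2^J$ to $6R$.
- Every top tile meeting $RQ_0$ has $V(E)=0$. Indeed, $V(E)>0$ requires $g(E)+\sum V(E')>H2^{J\gamma}$. By Lemmas 5 and 6 this has probability at most $C_q2^{J(2d-\gamma q)}$. There are $O(n)$ such tiles, and $q$ is arbitrary.

After scaling, the short removed leaves of side at least $2^J/3$ thus have no positive gain. The other short removed leaves are attached to active tiles, so (10) bounds their total gain by $K'R^\gamma\Psi_{Q_0}^\rho(Y)$. The long removed leaves have no positive gain by Step 1. Scaling back and using (18), we obtain

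$$\Gamma\ge(\eta_2^{\nu-1}-o(1))\,n^{\nu-1}j.\tag{19}$$

*Step 4: The replacement.* By continuity there is a closed cube $Q_*\subset\{\eta_4<f<\eta\}$ of positive volume. By (15), it eventually contains at least $\eta_4n|Q_*|$ points of $\mathcal X_n\setminus S$.

Put $\ell=(j/(\eta_3n))^{1/d}=o(1)$, and cover $Q_*$ by $(1+o(1))|Q_*|\ell^{-d}$ cubes of side $\ell$. One of them contains at least $j$ of these points. Adding $j$ of them as a single leaf restores a $k$-point set, at a cost of at most $\ell^\gamma\varphi(j)+K$. Since $S$ is within $C_5$ of the minimum,

$$\Gamma\le(\eta_3n)^{\nu-1}\big(j+C\sqrt{j\log j}\big)+K+C_5.$$

We have $\eta_3^{\nu-1}<\eta_2^{\nu-1}$. Comparison with (19) shows that $n^{\nu-1}j$, and hence $\Gamma$, is eventually bounded by a deterministic constant.

*Step 5: Counting cells.* Let $m\ge1/t_0$. Every leaf meeting $U$ has been removed. A leaf $A$ with $s(A)\ge1/m$ meets at most

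$$\min\{\#A,(3ms(A))^d\}\le(3m)^\gamma s(A)^\gamma(\#A)^\nu$$

cells. The removed leaves of this kind therefore meet at most $(3m)^\gamma\Gamma_1$ cells.

Any other leaf meeting $U$ lies in a $(1/m)$-piece of diameter at most $1/m$. This piece lies within $t_0$ of $U$ and is entirely removed. There are at most $e(1/m)\le m^\gamma\Gamma_2/K$ such pieces, and each meets at most $3^d$ cells. This proves (16) and completes the proof of Theorem 2. □

## VI. Proof of Theorem 3

*Proof of part (a)*

Here $d=2$ and $\nu>1/2$. We use the Poisson comparison of [7, Lemma 1]. Let $\Pi_t$ be a Poisson process of intensity $t$ on $Q_0$. Superadditivity gives

$$\mathbb EL(\Pi_{tm^d})+1\ge m^{d-\gamma}\big(\mathbb EL^*(\Pi_t)-C_2\big).$$

Divide by $m^{d-\gamma}$ and let $m\to\infty$, using (2) and $|L(F)|\le C_3(\#F)^\nu$. This gives $\mathbb EL^*(\Pi_t)\le\beta t^\nu+C_2$. By (1),

$$\mathbb EL(\Pi_t)\le\beta t^\nu+O(t^{\nu-1/2}).\tag{20}$$

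Suppose that $b_n\ge c\sigma(n)$ for all large $n$. Average over the Poisson number $N$ of points, using $|N^\nu-t^\nu|\le t^{\nu-1}|N-t|$. For large $t$ we obtain $\mathbb EL(\Pi_t)\ge\beta t^\nu+c't^{\nu-1/2}\sqrt{\log t}$ with $c'>0$, contradicting (20). Thus $\liminf b_n/\sigma(n)\le0$, and Theorem 1 applies. □

*Proof of part (b)*

We first realize $\Lambda$, up to scaling and a bounded error, as the weight of a tree. The minimal spanning tree of a set $A$ has weight at most $Cs(A)^\gamma(\#A)^\nu$ [14]. Use this tree on each leaf of an optimal hierarchy, and add one edge for each internal node. The result is a spanning tree of $F$ of weight at most $C_7\Lambda(F)$.

Let $T(F)$ be a heaviest spanning tree among those of weight at most $C_7\Lambda(F)$, and let $L_0(F)$ be its weight divided by $C_7$. We claim that

$$0\le\Lambda(F)-L_0(F)\le C\qquad\text{for all finite }F\subset Q_0.\tag{21}$$

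If some spanning tree is heavier than $C_7\Lambda(F)$, pass from $T(F)$ to that tree by single edge exchanges. Each exchange changes the weight by at most $d^{\gamma/2}$, so (21) holds.

Otherwise, take two points at distance $s(F)$. Join them, and join every other point to the farther of the two. This gives

$$(\#F-1)(s(F)/2)^\gamma\le C_7s(F)^\gamma\varphi(\#F).$$

Thus $\#F$ is bounded, and (21) again holds.

Bounded changes which vanish on the empty set preserve continuity, subadditivity and superadditivity. By (21) and Theorem 2, $L_0$ is admissible and attains the greedy limit. Its minimal $k$-point sets minimize $\Lambda$ up to a constant, so Theorem 2(c) applies to them.

It remains to produce a dual. When $d\ge3$ or $\gamma\ge1$, we have $\varphi(n)=n^\nu+O(n^{\nu-1/d})$. Lemmas 3 and 7 give

$$n^\nu-C(1+n^{\nu-1/d})\le\mathbb E\Lambda^*(\mathcal U_n)\le\mathbb E\Lambda(\mathcal U_n)+K\le n^\nu+C(1+n^{\nu-1/d}).$$

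Hence $e_n=\mathbb EL_0(\mathcal U_n)-\mathbb E\Lambda^*(\mathcal U_n)$ is $O(1+n^{\nu-1/d})$.

If $\nu\ge1/d$, put $L_0^*=\Lambda^*$. If $\nu<1/d$, the sequence $e_n$ is bounded, and we put $L_0^*(F)=\Lambda^*(F)+e_{\#F}$. In both cases $L_0^*$ is continuous and superadditive, satisfies (1), and is at most $L_0+C_8$ for some $C_8>0$. Therefore $L=L_0/C_8$ is quasi-additive, with dual $L_0^*/C_8$. □

## VII. Conclusion

For continuous densities and nondegenerate weights, quasi-additivity is compatible with tight coverability exactly when $d\ge3$ or $\gamma\ge1$. The reason is that attaining the greedy limit requires a relative bias of order $\sqrt{\log n/n}$ when $\nu>1/2$, while a dual allows a bias of order $n^{-1/d}$. These conflict only in the plane.

Two questions about the construction remain. We have not determined whether the constant $b^*$ itself is attained. Nor have we determined whether the minimizers of (4) are tightly coverable when $f$ has a flat spot at the trimming level, although their weight has the greedy limit in that case too.
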